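# Short Proofs of Finite- and Large-Sample Guarantees for the Repro Samples Candidate Set in High-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Wang, Xie and Zhang on repro samples in high-dimensional linear regression. The theorem states that, at a fixed sample size, a candidate set built from enough artificial error vectors contains the true model with probability close to 1. Our proof uses a threshold comparison, the continuity of a residual, and the area of a spherical cap. It yields the original bound over the original range of the tuning parameter, and it applies unchanged to every error distribution with a density. A separate comparison lemma gives their large-sample theorem with one of its three error terms removed, and makes the finite-sample theorem explicit for Gaussian errors.

## 1. Introduction

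In high-dimensional linear regression the selected model is often wrong, so one would like a list of models that contains the true one with high probability. Wang, Xie and Zhang [5] construct such a list by simulation, and use it to obtain finite-sample confidence sets for the model and the coefficients.

Consider a fixed $n\times p$ design matrix $X$ and the response
$$
Y=\mu+\sigma_0U,\qquad \mu=X_{\tau_0}\beta_0,
$$
where $\tau_0\subset\{1,\dots,p\}$ is the true model, $\sigma_0>0$, and $U$ is the error vector. Draw *repro copies* $U_1^*,\dots,U_d^*$ from $N(0,I_n)$, independently of each other and of $U$. For a tuning parameter $\lambda>0$, the *candidate set* of [5] is $S^{(d)}=\{\hat\tau_1,\dots,\hat\tau_d\}$, where
$$
\hat\tau_b\in\operatorname*{argmin}_{\tau}\ \Big\{\min_{\beta\in\mathbb R^{|\tau|},\ \sigma\in\mathbb R}\|Y-X_\tau\beta-\sigma U_b^*\|^2+\lambda|\tau|\Big\}. \tag{1}
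$$
Ties may be broken by any rule.

The confidence sets of [5] are unions, over $\tau\in S^{(d)}$, of sets that have coverage at least $\alpha$ when $\tau=\tau_0$. Such a union has coverage at least $\alpha-\mathbb P(\tau_0\notin S^{(d)})$. The theory therefore rests on bounding $\mathbb P(\tau_0\notin S^{(d)})$. This is done in the main result of [5], its Theorem 1, for fixed $n$ and large $d$. The companion Theorem 2 treats fixed $d$ and large $n$. Both proofs are long, and the purpose of this paper is to simplify them.

### 1.1 Contributions

1. We prove Theorem 1 of [5] in full, in three short steps (Appendix A.1). The proof needs no auxiliary lemma, no tail inequality and no counting of models.
2. The same proof covers all errors with a density, with no moment condition.
3. We prove Theorem 2 of [5] with a smaller bound, and give an explicit form of Theorem 1 for Gaussian errors. The proof of the main theorem does not depend on these two results.

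### 1.2 Related works

To our knowledge, the only earlier proof of these theorems is that of [5]. For Theorem 1 it passes through five lemmas. It conditions on two kinds of angle, splits each difference of residual sums of squares into a quadratic and a linear part, bounds both by moment generating functions, and sums over the numbers of omitted and added variables. This technique follows Shen, Pan, Zhu and Zhou [4], as does the separation constant $C_{\min}$ below. The calculation is then repeated for each class of non-Gaussian errors.

We keep several ideas from [5]. The plan of waiting for a repro copy that is nearly parallel to $U$ is theirs, as are the cap bound $\gamma^{n-1}/(n-1)$ and the observation that $U$ itself would recover $\tau_0$. What we replace is the central step, namely the proof that a nearly parallel copy also recovers $\tau_0$. For our two further results we also borrow their angle condition, (9) below, and its thresholds. Projecting the noise onto the span of $\tau\cup\tau_0$, as we do there, is standard in the analysis of sparse least squares; see [3].

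Xie and Wang [6] treat general discrete parameters, and assume in their condition (N1) that a suitable neighborhood of the realized error exists. Appendix A.1 produces such a neighborhood for (1), outside an event of probability at most $\delta$. Analogous candidate sets are studied by Hou, Wang, Xie and Zhang [1] for binary responses, and by Ota and Imaizumi [2] for permuted regression. The latter prove almost sure recovery from the realized error and a bound of order $1/d$ for an unpenalized criterion. These results concern objectives other than (1).

### 1.3 Notation

Let $s=|\tau_0|$ and $[p]=\{1,\dots,p\}$. We write $L_\tau$ for the column space of $X_\tau$, with $L_\emptyset=\{0\}$, and $M_\tau$ for the orthogonal projection onto $L_\tau^\perp$. For $a\ne0$, put $\sin(a,b)=\operatorname{dist}(a,\mathbb Rb)/\|a\|$. Projecting out $L_\tau$ shows that, whenever $M_\tau z\neq0$,
$$
\operatorname{dist}(z,L_\tau+\mathbb Rv)=\|M_\tau z\|\,\sin(M_\tau z,M_\tau v). \tag{2}
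$$
Define
$$
r_\tau(v)=\operatorname{dist}(Y,L_\tau+\mathbb Rv),
$$
which depends on $v$ only through $\mathbb Rv$. The objective in (1) is $r_\tau(v)^2+\lambda|\tau|$ at $v=U_b^*$. We say that $v$ *recovers* $\tau_0$ if $\tau_0$ is the unique minimizer of this objective.

### 1.4 Organization

Section 2 states the results and Section 3 discusses them. Appendix A contains all proofs, beginning with that of the main theorem.

## 2. Coverage of $\tau_0$ by the candidate set

### 2.1 Identifiability

Call the models in $\mathcal R=\{\tau\ne\tau_0:|\tau|\le s\}$ *rivals*. Each rival omits at least one element of $\tau_0$. Set
$$
C_{\min}=\min_{\tau\in\mathcal R}\frac{\|M_\tau\mu\|^2}{n\,|\tau_0\setminus\tau|}.
$$
As in [5], we assume throughout that $C_{\min}>0$, which means that $\mu\notin L_\tau$ for every rival. Nothing else is assumed about $X$. If $s=0$ there are no rivals and $C_{\min}=\infty$. In that case the upper limits on $\lambda$ below are never used and may be dropped.

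### 2.2 The finite-sample result

**Theorem 1.** *Suppose that $n-s\ge3$ and that $U$ has a Lebesgue density on $\mathbb R^n$. Fix $A,B>0$. For every $\delta>0$ there is a $\gamma_\delta\in(0,1)$ with the following property. For each $\gamma\in(0,\gamma_\delta]$, the interval $[A\gamma^{1/2},B\gamma^{1/4}]$ is nonempty, and for every $\lambda$ in it and every $d\ge1$,*
$$
\mathbb P(\tau_0\notin S^{(d)})\le\Big(1-\frac{\gamma^{n-1}}{n-1}\Big)^d+\delta. \tag{3}
$$
*In particular, $\limsup_{d\to\infty}\mathbb P(\tau_0\notin S^{(d)})\le\delta$.*

Theorem 1 of [5] is the case $U\sim N(0,I_n)$, $n-s>4$, $\gamma=\gamma_\delta$ and
$$
A=4n\sigma_0^2\Big\{2+2(s+1)\frac{\log(p/2)}n\Big\},\qquad B=\frac{nC_{\min}}6. \tag{4}
$$

The theorem reflects a separation of three scales. For a copy within angle about $\gamma$ of $U$, the squared residual of $\tau_0$ is $O(\gamma^2)$, while those of the rivals stay bounded away from zero. The penalty lies between the two. Larger models need no analysis, because their penalty alone exceeds the objective at $\tau_0$.

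### 2.3 Further results for Gaussian errors

**Theorem 2.** *Suppose that $U\sim N(0,I_n)$, $p\ge2$, and, for some $t>0$,*
$$
6\sigma_0^2\frac{(s+1)\log(p/2)}n+t\ \le\ \frac\lambda n\ \le\ 0.05\,C_{\min}.
$$
*Then, for every $d\ge1$,*
$$
\mathbb P(\tau_0\notin S^{(d)})\le3\exp\Big(-\frac{nt}{3\sigma_0^2}\Big)+\exp\Big\{-nd\Big(0.23-\frac{s\log p+2}n\Big)\Big\}. \tag{5}
$$
*Moreover, for fixed $t$, $\sigma_0$ and $d$, this probability tends to $0$ as $n\to\infty$, provided that $s\log p<0.23n$ for all large $n$.*

The bound in Theorem 2 of [5] is the right side of (5) plus a third positive term involving $C_{\min}$. Thus (5) implies it.

The proof of Theorem 1 chooses $\gamma_\delta$ by a limiting argument. The next result supplies an explicit choice.

**Theorem 3.** *Suppose that $U\sim N(0,I_n)$, $p\ge2$ and $n-s\ge3$, and let $A,B$ be given by (4). Then (3) holds for every $\gamma\in(0,1)$, $\lambda\in[A\gamma^{1/2},B\gamma^{1/4}]$ and $d\geq 1$, with*
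$$
\delta=\exp(-2n\gamma^{-3/2})+p^s\gamma^{(n-s-1)/8}.
$$

### 2.4 Non-Gaussian error models

Theorem 1 already includes the heteroscedastic, Cauchy, Student and contaminated Gaussian examples listed after Theorem 4 of [5]. For errors with a density, it also gives their sub-Gaussian Theorem 5. Their Corollary 2 has $\gamma^{3/4}$ in place of $\gamma^{1/2}$. Our proof works verbatim with that exponent, so for errors with a density the second moment assumed there is unnecessary.

**Remark 1.** The density assumption cannot simply be dropped, even for bounded errors. Let $U$ have independent uniform $\pm1$ entries and let $\mu=\sigma_0(1,\dots,1)^\top$. With probability $2^{-n}$ we have $Y=0$, and then (1) returns the empty model for every copy and every $\lambda>0$. Hence (3) fails for $\delta<2^{-n}$ and large $d$. Theorem 5 of [5] should therefore be read with a nondegeneracy condition.

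## 3. Discussion

The two guarantees call for different tools. In Theorem 1 the design is fixed and $\gamma_\delta$ may depend on it, so continuity of finitely many residuals is enough. Counting models and bounding tails become necessary only when one wants explicit dependence on $n$ and $p$, as in Theorems 2 and 3. Even there, the triangle inequality removes the need to treat quadratic and linear terms separately.

Like the theorems of [5], ours concern the exact minimizer in (1). They do not cover the surrogate penalties, such as the adaptive Lasso, that are used in computation.

## Appendix A. Technical proofs

We use one standard fact, which follows from polar coordinates. In $\mathbb R^m$ with $m\ge2$, the acute angle between a fixed line and a uniformly random line through the origin has density proportional to $\sin^{m-2}\theta$ on $[0,\pi/2]$.

### A.1 Proof of Theorem 1

*Step 1: a threshold.* A vector $v$ recovers $\tau_0$ if
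$$
r_{\tau_0}(v)^2<\lambda\qquad\text{and}\qquad r_\tau(v)^2\ge(s+1)\lambda\quad\text{for all }\tau\in\mathcal R. \tag{6}
$$
Indeed, the objective at $\tau_0$ is then below $(s+1)\lambda$. Each rival reaches this value through its residual, and each model with $|\tau|>s$ reaches it through its penalty.

*Step 2: continuity.* For $\gamma\in(0,1)$, let $G_\gamma$ be the set of $u\neq0$ such that, with $Y=\mu+\sigma_0u$,
$$
\sigma_0^2\gamma^2\|u\|^2<A\gamma^{1/2},\qquad
r_\tau(v)^2\ge(s+1)B\gamma^{1/4}\quad\text{whenever }\tau\in\mathcal R,\ \|v-u\|\le\gamma\|u\|. \tag{7}
$$
These sets grow as $\gamma$ decreases. They are Borel, since writing $v=u+\gamma\|u\|w$ with $\|w\|\le1$ expresses the second condition as an intersection of closed conditions on $u$.

Take $u\ne0$ outside the subspaces $L_\tau+\mathbb R\mu$, $\tau\in\mathcal R$. For each rival, $M_\tau\mu\ne0$ and $M_\tau u\notin\mathbb RM_\tau\mu$. Hence $M_\tau Y=M_\tau\mu+\sigma_0M_\tau u$ and $M_\tau u$ are linearly independent. By (2), the function $r_\tau$ is positive and continuous at $v=u$. Since $\mathcal R$ is finite, (7) holds for all small $\gamma$.

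The excluded subspaces have dimension at most $s+1<n$, so $U$ avoids them almost surely. Thus $\mathbb P(U\in G_\gamma)\uparrow1$ as $\gamma\downarrow0$. Choose $\gamma_\delta<\min\{1,(B/A)^4\}$ with $\mathbb P(U\notin G_{\gamma_\delta})\le\delta$. For $\gamma\le\gamma_\delta$, the interval $[A\gamma^{1/2},B\gamma^{1/4}]$ is nonempty and $\mathbb P(U\notin G_\gamma)\le\delta$.

*Step 3: hitting a cap.* Fix such a $\gamma$ and a $\lambda$ in this interval, and condition on $U=u\in G_\gamma$. Suppose that $\sin(u,U_b^*)\le\gamma$, and let $v$ be the projection of $u$ onto $\mathbb RU_b^*$. Then $\|v-u\|\le\gamma\|u\|<\|u\|$, so $v$ is nonzero and spans the same line as $U_b^*$. Moreover,
$$
r_{\tau_0}(v)\le\|Y-\mu-\sigma_0v\|\le\sigma_0\gamma\|u\|.
$$
Therefore (7) gives (6), and $\hat\tau_b=\tau_0$.

Since $n\ge3$, we have $\int_0^{\pi/2}\sin^{n-2}\theta\,d\theta\le1$, and so
$$
\mathbb P\{\sin(u,U_b^*)\le\gamma\}\ \ge\ \int_0^{\arcsin\gamma}\sin^{n-2}\theta\,\cos\theta\,d\theta=\frac{\gamma^{n-1}}{n-1}. \tag{8}
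$$
By independence, all $d$ copies miss this cap with probability at most $\{1-\gamma^{n-1}/(n-1)\}^d$. Adding $\mathbb P(U\notin G_\gamma)\le\delta$ proves (3). ∎

### A.2 Proofs of Theorems 2 and 3

We first state two lemmas, which are proved in Appendix A.3. For $\kappa\in(0,1)$, call $v\ne0$ *$\kappa$-separating* if
$$
\sin^2(M_\tau\mu,M_\tau v)\ge\kappa\qquad\text{for all }\tau\in\mathcal R. \tag{9}
$$
Given $v\neq 0$ and $\tau_0\subset T\subset[p]$, let $e_T$ be the orthogonal projection of $\sigma_0U$ onto $(L_T+\mathbb Rv)\cap v^\perp$. This space has dimension at most $|T|$ and grows with $T$.

**Lemma 1.** *If $v$ is $\kappa$-separating, $0<\lambda\le\kappa nC_{\min}/6$, and*
$$
\|e_T\|^2<\lambda\max(1,|T|-2s)\qquad\text{for all }T\supset\tau_0, \tag{10}
$$
*then $v$ recovers $\tau_0$.*

**Lemma 2.** *Let $n-s\ge2$, and let $V$ be an almost surely nonzero random vector with a rotation invariant law. Then $V$ fails to be $\kappa$-separating with probability at most $p^s\kappa^{(n-s-1)/2}$.*

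We also use Markov's inequality, with $\mathbb Ee^{\chi_m^2/3}=3^{m/2}$, in the form
$$
\mathbb P(\chi^2_m\ge x)\le3^{m/2}e^{-x/3}. \tag{11}
$$

**Proof of Theorem 2.** We may assume $s\log p<0.23n$ and $n\ge9$, since otherwise (5) is trivial. As $p\ge2$, this gives $s<n/3$. Take $\kappa=0.3$, so that $\lambda\le\kappa nC_{\min}/6$. By Lemma 2 and $\log0.3<-1.2$, a given copy fails to be separating with probability at most
$$
q:=\exp(s\log p-0.4n+0.6)\le\exp(s\log p+2-0.23n).
$$
The probability that no copy is separating is at most $q^d$, which is at most the last term of (5). Also $q\le e^{0.6-0.17n}\to0$.

Now condition on the copies, and suppose that one of them is separating. Let $v$ be the first such copy, and put $\eta=e^{-nt/(3\sigma_0^2)}$. By Lemma 1, both assertions follow once we show that (10) fails with conditional probability at most $3\eta$.

Since $U$ is independent of the copies, $\|e_T\|^2/\sigma_0^2$ is chi-squared with at most $|T|$ degrees of freedom. The lower limit on $\lambda$ says that
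$$
e^{-\lambda/(3\sigma_0^2)}\le\eta\,(4/p^2)^{s+1}.
$$

Let $p\ge7$. For $|T|=s+j$, put $k=\max(1,j-s)$ and $\ell=(s+1)k$. Then $\ell\ge s+k\ge\max(s+1,j)$, so $s+j\le2\ell-1$. By (11),
$$
\mathbb P(\|e_T\|^2\ge k\lambda)\le3^{(s+j)/2}\,\eta\,\Big(\frac4{p^2}\Big)^{\ell}\le\frac\eta{\sqrt3}\Big(\frac{12}{p^2}\Big)^{\ell}\le\frac\eta{\sqrt3}\Big(\frac{12}{p^2}\Big)^{j}.
$$
There are at most $\binom pj$ such sets $T$. Summing over $j\ge0$ bounds the failure probability by
$$
\frac{\eta}{\sqrt3}\Big(1+\frac{12}{p^2}\Big)^p\le\frac{5\eta}{\sqrt3}<3\eta.
$$
Here we used $(61/49)^7<5$ for $p=7$, and $e^{12/p}<5$ for $p\ge8$.

If $2\le p\le6$, use $\|e_T\|\le\|e_{[p]}\|$ instead. The failure probability is then at most $\mathbb P(\|e_{[p]}\|^2\ge\lambda)\le3^{p/2}(4/p^2)\eta$, which is at most $3\eta$ for each of these five values of $p$. ∎

**Proof of Theorem 3.** Let $V$ be the copy that minimizes $\sin(U,U_b^*)$. Rotating $U$ and all the copies together preserves their joint law and rotates $V$. Hence the law of $V$ is rotation invariant. Take $v=V$ and $\kappa=\gamma^{1/4}$, so that $\lambda\le\kappa nC_{\min}/6$.

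Each $e_T$ is a projection of $\sigma_0U$ onto a subspace of $V^\perp$, so $\|e_T\|\le\sigma_0\|U\|\sin(U,V)$. By Lemma 1, $V$ recovers $\tau_0$ unless one of the following events occurs.

- $\sin(U,V)>\gamma$. By (8), which holds for every $u\ne0$, this has probability at most $\{1-\gamma^{n-1}/(n-1)\}^d$.
- $V$ is not $\kappa$-separating. By Lemma 2, this has probability at most $p^s\gamma^{(n-s-1)/8}$.
- $\sigma_0^2\gamma^2\|U\|^2\ge\lambda$. Since $\lambda\ge8n\sigma_0^2\gamma^{1/2}$, (11) bounds its probability by $3^{n/2}\exp(-8n\gamma^{-3/2}/3)\le\exp(-2n\gamma^{-3/2})$.

Adding the three bounds completes the proof. ∎

### A.3 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Fix $\tau\ne\tau_0$ and put $T=\tau\cup\tau_0$. Write $\sigma_0U=e_T+cv+w$, where $c\in\mathbb R$ and $w\perp L_T+\mathbb Rv$. Both fits absorb $cv$, and $w$ adds $\|w\|^2$ to both squared residuals. In comparing $\tau$ with $\tau_0$ we may therefore replace $Y$ by $\mu+e_T$. The objective at $\tau_0$ is then at most $\|e_T\|^2+\lambda s$.

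If $|\tau|>s$, then $\max(1,|T|-2s)\le|\tau|-s$. By (10), the objective at $\tau_0$ is below $\lambda|\tau|$, and hence below the objective at $\tau$.

If $\tau$ is a rival, then $|T|\le2s$ and $\|e_T\|^2<\lambda$. The objective at $\tau_0$ is thus below $(s+1)\lambda$. Put $i=|\tau_0\setminus\tau|\ge1$. By (2) and (9),
$$
\operatorname{dist}(\mu,L_\tau+\mathbb Rv)^2\ge\kappa\,n\,i\,C_{\min}\ge6i\lambda.
$$
The triangle inequality gives
$$
r_\tau(v)\ge\sqrt{6i\lambda}-\sqrt\lambda\ge(\sqrt6-1)\sqrt{i\lambda}>\sqrt{2i\lambda}.
$$
Since $|\tau|\ge s-i$, the objective at $\tau$ exceeds $2i\lambda+(s-i)\lambda\ge(s+1)\lambda$. ∎

**Proof of Lemma 2.** Fix a rival $\tau$. The vector $M_\tau V$ has a uniformly distributed direction in $L_\tau^\perp$, whose dimension is some $m\ge n-s$. For $0<x<1$, the angle density gives
$$
\mathbb P\{\sin(M_\tau\mu,M_\tau V)\le x\}=\frac{\int_0^xz^{m-2}(1-z^2)^{-1/2}\,dz}{\int_0^1z^{m-2}(1-z^2)^{-1/2}\,dz}\le x^{m-1}\le x^{n-s-1}.
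$$
The first inequality follows by substituting $z=xw$ in the numerator and using $1-x^2w^2\ge1-w^2$.

Every nonempty set of size at most $s$ is the image of a map $[s]\to[p]$, so there are at most $p^s$ of them. Including $\emptyset$ and excluding $\tau_0$ gives $|\mathcal R|\le p^s$. Take $x=\sqrt\kappa$ and sum over the rivals. ∎
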